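# Stable Learners, Stable Equilibria: Incentive-Aware Collaborative Learning at the Cooperative Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Haghtalab, Phillips and Shao (2021) call a federated collaboration stable if every agent meets her accuracy target and none could meet it with fewer samples of her own. They showed that in general PAC learning such equilibria need not exist, and they left open the design of protocols that approach them. We show that the obstacle lies in the learning rule. If the server uses an algorithmically stable regularized learner, the contribution game has an approximate potential. Pure approximate equilibria then exist, and selfish agents reach one regardless of the order in which they move.

Our main result is a decentralized protocol for $k$ agents with unknown distributions and a class of Littlestone dimension $d$. For any fixed $\eta>0$, it reaches a $(1+\eta)$-approximately stable outcome with $\tilde O((d+k)/\varepsilon)$ samples in total, using one shared model and no payments. Two lower bounds complement this result. Finite Littlestone dimension is necessary for selfish dynamics to converge in a number of steps independent of $k$. For exponential weights with rate $\lambda$, computing a $\beta$-approximate equilibrium changes from polynomial time to PPAD-hard exactly at $\beta=\lambda/(1-e^{-\lambda})$.

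## 1 Introduction

Collaboration can make learning much cheaper. If $k$ agents with different distributions each learn a class of dimension $d$ to error $\varepsilon$, they need about $dk/\varepsilon$ samples. Together they need only $\tilde O((d+k)/\varepsilon)$ (Blum et al., 2017). The protocols behind this saving, however, assume that agents supply whatever data is requested.

Blum et al. (2021) removed this assumption. In their model, each agent wants to meet her own accuracy target while contributing as little as possible. Their algorithmic results concern linear utilities. For general PAC learning they gave an instance with no equilibrium, and their experiments found that common federated algorithms do not end in one. This leaves the following question.

> *In general learning problems, can self-interested agents reach an outcome from which nobody wants to withdraw data, without losing the statistical benefit of collaboration?*

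We answer this positively, with an arbitrarily small multiplicative slack in the error targets. The main observation is that algorithmic stability, a standard tool for proving generalization, also yields stability in the game-theoretic sense.

**Existence of Equilibria.** In Section 3, we show that stable regularized learners induce approximate potential games. For a finite class $\mathcal H$ and exponential weights, every sequence of selfish moves reaches a pure $(1+\eta)$-stable equilibrium within $O(\ln|\mathcal H|/(\eta^2\varepsilon))$ steps, for any number of agents. For a general class and constant $\eta$, the best bound achievable by any learner is $\tilde\Theta(d/\varepsilon)$, where $d$ is the Littlestone dimension.

**Sample Complexity of Reaching Equilibria.** In Section 4, we prove our main result. The agents do not know their distributions. Each one repeatedly tests the shared model on a small private sample, adds data if her error is too high, and withdraws data that she does not need. The process ends in an approximately stable pool after $\tilde O((d+k)/\varepsilon)$ samples, including all test samples and all withdrawn samples. If unlabeled data is free, $d$ can be replaced by the VC dimension.

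**Computational Complexity.** In Section 5, we show that the approximation factor given by our potential is exactly the threshold of tractability for exponential weights. In particular, if the server outputs a random consistent hypothesis, then every constant approximation is PPAD-hard.

### 1.1 Related Work

Collaborative PAC learning without incentives was introduced by Blum et al. (2017) and sharpened by Chen et al. (2018) and Nguyen and Zakynthinou (2018). The closest work to ours, besides Blum et al. (2021), is by Procaccia et al. (2025). They show that under empirical risk minimization pure equilibria may be absent or very costly, and they align incentives with payments.

Other approaches use signaling for linear utilities (Haghtalab et al., 2024) or tie an agent's model quality to her contribution (Karimireddy et al., 2022). Han et al. (2023) prevent agents from dropping out of federated convex optimization, and Cohen and Shao (2023) study individual rationality in collaborative active learning. Huang et al. (2023) connect equilibria in linear regression to D-optimal design, whose log-determinant objective is a precursor of our potentials. We know of no earlier protocol that provably reaches approximately stable outcomes for general hypothesis classes. Our sample bounds are worst-case, so they do not conflict with the instance-wise lower bounds on the price of stability in these papers.

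We use several known ideas. Potential games are due to Monderer and Shapley (1996), and approximate potentials appear in Chen and Roughgarden (2009). The inequalities behind our potentials are familiar from algorithmic stability and online learning (Bousquet and Elisseeff, 2002; Littlestone and Warmuth, 1994; Kalai and Vempala, 2005). Our regularizer is a single-scale version of the martingale constructions of Pisier (1975) and Srebro et al. (2011). We reuse test samples as in Blum and Hardt (2015) and Dwork et al. (2015). Papadimitriou and Peng (2021) prove PPAD-hardness for public goods games on directed networks. There the asymmetry between agents is part of the input, whereas we must obtain it from a learner.

## 2 Problem Formulation

It helps to recall why equilibria can fail to exist. In the example of Blum et al. (2021), three agents sit on a cycle. Each agent's data solves her successor's task but does nothing for her predecessor. The example relies on this one-directional influence. We will see that under a stable learner, errors are close to the marginals of a single function, which rules out such cycles up to a small slack.

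### 2.1 The General Framework

Let $\mathcal X$ be countable and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. Agent $i\in[k]$ has a distribution $\mathcal D_i$ over $\mathcal X\times\{0,1\}$ and a target $\varepsilon_i\in(0,1]$. Let $\varepsilon_{\min}=\min_i\varepsilon_i$.

A *learner* maps a finite multiset $S$ of examples to one randomized classifier. Write $p_S(z)$ for the probability that this classifier mislabels $z=(x,y)$, and let
$$\mathrm{err}_i(S)=\mathbb E_{z\sim\mathcal D_i}[p_S(z)].$$
For an allocation $\theta\in\mathbb R_+^k$, let $\bar e_i(\theta)=\mathbb E[\mathrm{err}_i(S)]$, where $S$ contains $\theta_j$ independent samples from each $\mathcal D_j$. As in Blum et al. (2021), a fractional $\theta_j$ is rounded at random to an adjacent integer, preserving its mean.

**Definition 1 (Stable equilibrium).** For $\beta\ge1$, an allocation $\theta$ is a *$\beta$-stable equilibrium* if, for every $i$,
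$$\bar e_i(\theta)\le\varepsilon_i\qquad\text{and}\qquad \bar e_i(n,\theta_{-i})>\varepsilon_i/\beta\ \text{ for every integer }0\le n<\theta_i .$$
It is *pure* if $\theta\in\mathbb N^k$.

Pure $1$-stable equilibria are exactly the stable equilibria of Blum et al. over $\mathbb N^k$. Note that feasibility is never relaxed.

**Definition 2 (Selfish moves).** At $m\in\mathbb N^k$, agent $i$ may move *up* to $m_i+1$ if $\bar e_i(m)>\varepsilon_i$. She may move *down* to an integer $n<m_i$ if $\bar e_i(n,m_{-i})\le\varepsilon_i/\beta$. We call these *$\beta$-selfish moves*.

When the distributions are unknown, contributions must be chosen while data arrives. We then require stability of the realized data. A *pool* is a tuple of lists $S=(S_1,\dots,S_k)$, and the learner is run on their union.

**Definition 3 (Stable pool).** A pool $S$ is *$\beta$-stable* if, for every $i$, we have $\mathrm{err}_i(S)\le\varepsilon_i$, and $\mathrm{err}_i(S-Q)>\varepsilon_i/\beta$ for every nonempty suffix $Q$ of $S_i$.

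We allow label noise. The targets are *$\beta$-attainable* if some $h^*\in\mathcal H$ has error at most $\varepsilon_i/\beta$ on every $\mathcal D_i$. This always holds in the realizable case.

A server that knew the targets could make stability vacuous by adding just enough noise to its predictions. Our learners are not told the targets or who supplied which sample. Each of them serves all target vectors above a given floor, and the floor enters our bounds only through its logarithm.

### 2.2 Canonical Learners

**Random Coverage.** Here $\mathcal X$ is finite and labels are noiseless. The learner recalls the labels it has seen and flips a coin elsewhere. This gives the random coverage utilities of Blum et al. (2021).

**Exponential Weights.** For finite $\mathcal H$ and $\lambda>0$, the learner draws $h$ with probability proportional to $e^{-\lambda M_S(h)}$, where $M_S(h)$ counts the mistakes of $h$ on $S$. At $\lambda=\infty$ it outputs a uniformly random consistent hypothesis. We write
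$$\kappa(\lambda)=\frac{\lambda}{1-e^{-\lambda}},\qquad \kappa(\infty)=\infty .$$

**Regularized Loss Minimization.** The learner minimizes a regularizer plus the total loss on $S$. Section 3.3 constructs such a learner for every class of finite Littlestone dimension. This dimension is the largest depth of a complete binary tree, with points at its internal nodes and the two labels on each node's outgoing edges, in which every root-to-leaf path is consistent with some $h\in\mathcal H$ (Littlestone, 1988).

## 3 Existence of Equilibria

The following property of a learner drives our positive results.

**Definition 4 (Potential).** A function $F$ on multisets with $F(\emptyset)=0$ is a *$\kappa$-potential* for a learner if, for all $S$, $T$ and $z$ from the agents' supports,
$$F(S+z)-F(S)\ge \frac{p_S(z)}{\kappa},\qquad F(S+T)-F(S)\le\sum_{z'\in T}p_S(z').$$
For $m\in\mathbb N^k$ we write $\Phi(m)=\mathbb E[F(S)]$, where $S$ is drawn according to $m$.

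**Theorem 1.** *Suppose the learner has a $\kappa$-potential, and $\Phi(m)\le G+\gamma\sum_i\varepsilon_im_i$ for all $m$, where $0\le\gamma<1/\kappa$. Let $U=G/(1/\kappa-\gamma)$.*

*(a) There is a pure $\kappa$-stable equilibrium $m$ with $\sum_i\varepsilon_im_i\le U$. It also resists coalitions: for every integral $m'\le m$ with $m'\neq m$, some agent with $m'_i<m_i$ has $\bar e_i(m')>\varepsilon_i/\kappa$.*

*(b) If $1/\beta\le\gamma$, every sequence of $\beta$-selfish moves from $\mathbf 0$ has at most $U/\varepsilon_{\min}$ up moves and at most as many down moves. Hence every maximal sequence ends in a pure $\beta$-stable equilibrium.*

We use this to determine which classes admit convergence bounds independent of the number of agents.

**Theorem 2.** *Let $\mathcal H$ have Littlestone dimension $1\le d<\infty$, and let $\eta,\varepsilon\in(0,1]$. There is a learner with the following property. For any number of agents, any distributions, and any $(1+\eta)$-attainable targets $\varepsilon_i\ge\varepsilon$, every sequence of $(1+\eta)$-selfish moves from $\mathbf 0$ has length*
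$$O\!\left(\frac{d\ln^2(e/\varepsilon)}{\eta^5\,\varepsilon_{\min}}\right).$$

**Theorem 3.** *Let $\varepsilon\le1/64$, $r=\lfloor 1/(32\varepsilon)\rfloor$ and $g=\lceil8\ln(2r)\rceil$. Suppose $\mathcal H$ has Littlestone dimension at least $kg+1$. For every learner, there is a realizable instance with $k$ agents and common target $\varepsilon$ that admits $kr$ consecutive up moves from $\mathbf 0$.*

Thus, for $d>g$, no learner can improve on $\Omega(d/(\varepsilon\ln(1/\varepsilon)))$, and no bound independent of $k$ exists when $d=\infty$. Appendix B proves Theorem 3.

### 3.1 Which Learners Have a Potential?

For random coverage, half the number of distinct points in $S$ is a $1$-potential. Theorem 1(a) applies with $G=|\mathcal X|/2$ and $\gamma=0$. So every random coverage game with positive error targets has an *exact, pure* stable equilibrium.

For exponential weights, take
$$F(S)=-\frac1\lambda\ln\Big(\frac1{|\mathcal H|}\sum_{h\in\mathcal H}e^{-\lambda M_S(h)}\Big).$$
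Then
$$F(S+z)-F(S)=-\frac1\lambda\ln\big(1-(1-e^{-\lambda})p_S(z)\big)\ge \frac{p_S(z)}{\kappa(\lambda)}.$$
The second inequality of Definition 4 is Jensen's inequality. Moreover, $F(S)\le\ln|\mathcal H|/\lambda+M_S(h^*)$. For $\lambda=\eta\le1/2$ we have $1/\kappa(\lambda)-1/(1+\eta)\ge\eta/6$, and so Theorem 1(b) gives the following.

**Corollary 1.** *Under exponential weights with $\lambda=\eta\le1/2$ and $(1+\eta)$-attainable targets, every sequence of $(1+\eta)$-selfish moves from $\mathbf 0$ has at most $6\ln|\mathcal H|/(\eta^2\varepsilon_{\min})$ up moves.*

More generally, let $w_S$ minimize $R(w)+\sum_{z\in S}\ell(w,z)$, and let $F(S)$ be the minimum value, shifted so that $F(\emptyset)=0$. Evaluating each objective at the other's minimizer gives
$$F(S+z)-F(S)\ge\ell(w_{S+z},z),\qquad F(S+T)-F(S)\le\sum_{z\in T}\ell(w_S,z).$$
So if training on an example reduces its loss by a factor of at most $\kappa$, then $F$ is a $\kappa$-potential for targets stated in terms of $\ell$.

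For example, consider logistic regression with $\|x\|\le1$ and $R(w)=\|w\|^2/(2\lambda)$. One sample moves $w_S$ by at most $\lambda$, and $\ln\ell$ is $1$-Lipschitz in $w$. Hence $\kappa=e^\lambda$ in any dimension.

### 3.2 Proof of Theorem 1

Taking expectations in Definition 4 gives, for integral $m'\le m$,
$$\Phi(m+\mathbf 1_i)-\Phi(m)\ge \frac{\bar e_i(m)}\kappa,\qquad \Phi(m)-\Phi(m')\le\sum_i(m_i-m_i')\,\bar e_i(m'),\tag{1}$$
where $\mathbf 1_i$ is the $i$-th unit vector.

(a) Let $\Psi(m)=\Phi(m)-\frac1\kappa\sum_i\varepsilon_im_i$. We have $\Psi(\mathbf 0)=0$, and $\Psi(m)\ge0$ implies $\sum_i\varepsilon_im_i\le U$. So $\Psi$ has a maximizer. Choose a maximizer $m$ with the smallest $\sum_i m_i$. Since $\Psi(m+\mathbf 1_i)\le\Psi(m)$, the first part of (1) gives $\bar e_i(m)\le\varepsilon_i$. For $m'\le m$ with $m'\ne m$, we have $\Psi(m')<\Psi(m)$, so the second part gives
$$\sum_i(m_i-m_i')\big(\bar e_i(m')-\varepsilon_i/\kappa\big)>0 .$$
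Some term must be positive, as claimed.

(b) Give each sample of agent $i$ weight $\varepsilon_i$. Consider a finite sequence of moves that adds total weight $W^+$, removes total weight $W^-$, and ends at $m$. By (1),
$$W^+/\kappa-\gamma W^-\le\Phi(m)\le G+\gamma(W^+-W^-).$$
Hence $W^+\le U$. Each down move removes at least one sample that was added earlier. ∎

### 3.3 Proof of Theorem 2

Let $K$ be the closed convex hull of $\mathcal H$ in $[0,1]^{\mathcal X}$ with the product topology. It is compact. We write $\|\cdot\|$ for the supremum norm. Appendix A proves the following lemma.

**Lemma 1.** *For every $\Delta\in(0,1)$ there are $\Gamma=O(d/\Delta^2)$ and a lower semicontinuous $R:K\to[0,\Gamma]$ such that*
$$R\Big(\frac{f+g}2\Big)\le\frac{R(f)+R(g)}2-1\qquad\text{whenever }\|f-g\|>\Delta .$$

**The loss.** Set $a=\eta/30$, $s=a/\ln(e/\varepsilon)$ and $\Delta=as$. Define
$$\varphi(t)=s\ln\big(1+e^{(t-a)/s}\big),\qquad \ell(f,(x,y))=\varphi(|f(x)-y|).$$
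The loss is convex on $K$. We have $\varphi(t)\ge t-a$, $\varphi(0)\le a\varepsilon/e$ and $\varphi(1)\le1-a+a/e$. By convexity,
$$1-2a\le\varphi(t)+\varphi(1-t)\le1\qquad\text{for }t\in[0,1].\tag{2}$$
In particular $\ell\in(0,1]$. Since $\ln(1+u)\ge u/(1+u)$, the function $\ln\varphi$ is $(1/s)$-Lipschitz. Therefore
$$\|f-g\|\le\Delta\ \Longrightarrow\ \ell(g,z)\ge e^{-a}\ell(f,z)\ \text{ for all }z.\tag{3}$$
Write $L_S(f)=\sum_{z\in S}\ell(f,z)$ and $\bar L_i(f)=\mathbb E_{z\sim\mathcal D_i}[\ell(f,z)]$. As $1/(1+\eta)\le1-15a$ and $\varphi(0)\le a\varepsilon_i$, attainability gives
$$\bar L_i(h^*)\le(1-14a)\varepsilon_i.\tag{4}$$

**The learner.** For a parameter $\nu\ge1$, let $f_S$ be a fixed minimizer of $\nu R+L_S$ over $K$. On input $x$, predict $1$ with probability
$$\frac{\varphi(f_S(x))}{\varphi(f_S(x))+\varphi(1-f_S(x))}.$$
By (2),
$$(1-2a)\,p_S(z)\le\ell(f_S,z)\le p_S(z).\tag{5}$$
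Let $F(S)=\min_K(\nu R+L_S)-\min_K\nu R$. Then $F(S)\le\nu\Gamma+L_S(h^*)$.

**Lemma 2.** *For all multisets $S$ and $T$:*

*(i) if $L_T(f_S)<2\nu$, then $\|f_{S+T}-f_S\|\le\Delta$;*

*(ii) $\min\{2\nu,\ e^{-a}L_T(f_S)\}\le F(S+T)-F(S)\le L_T(f_S)$.*

*Proof.* The upper bound in (ii) follows by evaluating the new objective at $f_S$. Let $J=\nu R+L_S$, $f=f_S$ and $g=f_{S+T}$, so that
$$F(S+T)-F(S)=J(g)-J(f)+L_T(g).$$
If $\|f-g\|\le\Delta$, this is at least $e^{-a}L_T(f)$ by (3). Otherwise Lemma 1 gives
$$J(f)\le J\Big(\frac{f+g}2\Big)\le\frac{J(f)+J(g)}2-\nu,$$
so the increment is at least $2\nu$. This proves (ii). In the second case the upper bound also forces $L_T(f)\ge2\nu$, which proves (i). ∎

Now take $\nu=1$. By Lemma 2 and (5), $F$ is a $\kappa$-potential with $1/\kappa=1-3a$. By (4), Theorem 1(b) applies with $G=\Gamma$ and $\gamma=1-14a$. It gives $U=\Gamma/(11a)=O(d\ln^2(e/\varepsilon)/\eta^5)$, proving Theorem 2. ∎

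## 4 Sample Complexity of Reaching an Equilibrium

So far, agents have known their expected errors. Estimating these afresh after every move would be far more expensive than learning. We now show that a stable pool can be reached at essentially the cost of learning.

**Theorem 4.** *Let $\mathcal H$ have Littlestone dimension $1\le d<\infty$, let $\eta,\varepsilon,\delta\in(0,1]$, and let $k\ge1$. There is a learner such that the following holds for all distributions, all $(1+\eta)$-attainable targets $\varepsilon_i\ge\varepsilon$, and every polling order. With probability at least $1-\delta$, the protocol of Section 4.1 stops with a $(1+\eta)$-stable pool, and the total number of samples it draws is*
$$O\!\left(\Big(k+\frac{d\ln^2(e/\varepsilon)}{\eta^5}\Big)\frac{1}{\eta^2\varepsilon_{\min}}\ln\frac{2dk}{\eta\varepsilon\delta}\right).$$

**Corollary 2.** *Consider a realizable instance, a class of VC dimension $d$, and a constant $\eta$. If agents can draw unlabeled examples, then for a learner built from those examples, a $(1+\eta)$-stable pool can be reached with high probability using $\tilde O((d+k)/\varepsilon_{\min})$ labels.*

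*Proof.* Let $\varepsilon=\varepsilon_{\min}$, and draw $O((d\ln(e/\varepsilon)+\ln(k/\delta))/\varepsilon)$ unlabeled points per agent. Let $\mathcal H'\subseteq\mathcal H$ contain one hypothesis for each realizable labeling of these points. By the standard bound for consistent hypotheses (Blumer et al., 1989), with probability $1-\delta$ the representative of $h^*$ has error at most $\varepsilon/2$ for every agent. By Sauer's lemma, the Littlestone dimension of $\mathcal H'$ is at most $\log_2|\mathcal H'|=O(d\ln(2k/(\varepsilon\delta)))$. Apply Theorem 4 to $\mathcal H'$. ∎

### 4.1 The Protocol

We use the learner of Section 3.3. For a sufficiently large absolute constant $C$, set
$$b=\frac{C}{a^2}\ln\frac{2dk}{\eta\varepsilon\delta},\qquad\nu=3b,\qquad B_i=\lceil b/\varepsilon_i\rceil .$$
Agent $i$ holds a private test set of $B_i$ samples. Let $\hat L_i(f)$ be the average loss of $f$ on it. A nonempty suffix $Q$ of $S_i$ is *eligible* if it is

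- *long*: $|Q|\ge B_i$; or
- *whole*: $Q=S_i$; or
- *heavy*: $L_Q(f_{S-Q})\ge\nu$.

The pool starts empty, and agents are polled one at a time. A polled agent $i$ acts as follows.

1. If $\hat L_i(f_S)>(1-3a)\varepsilon_i$, she **appends** $B_i$ fresh samples to $S_i$.
2. Otherwise, if some eligible $Q$ has $\hat L_i(f_{S-Q})\le(1-12a)\varepsilon_i$, she **withdraws** the longest such $Q$ and discards it.
3. Otherwise she passes.

Appending and withdrawing are *moves*. After her own move, an agent replaces her test set with a fresh one. The protocol stops when every agent has passed since the last move. The polling order may be adversarial and adaptive, provided it does not inspect the test sets and keeps returning to every agent.

### 4.2 Proof of Theorem 4

The difficulty is that withdrawn samples are not fresh. They have influenced the other agents' decisions, so removing them could lower the potential by much more than their true error suggests. We handle this by fixing the entire sequence of moves in advance. Appended samples are then fresh when time runs forward, and withdrawn samples are fresh when time runs backward. The resulting tail bound is strong enough for a union bound over all sequences of moves.

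Let $T=\lceil6\Gamma/a\rceil$, and halt the run if it makes $T$ moves. No list can grow beyond $M=T\lceil b/\varepsilon\rceil$. Since $\ln(kTM/\delta)=O\big(\ln\frac{2dk}{\eta\varepsilon\delta}+\ln C\big)$, a large enough $C$ ensures
$$a^2b\ge4\ln\big(4kT^2(M+1)/\delta\big).\tag{6}$$

**Lemma 3 (Tests are accurate).** *With probability at least $1-\delta/2$, every estimate used in the run satisfies*
$$|\hat L_i(f)-\bar L_i(f)|\le a\max\{\bar L_i(f),\varepsilon_i\}.$$

*Proof.* Fix $i$ and $j\le T$, and let $V$ be the $j$-th test set of agent $i$. Consider the modified run in which she always passes after adopting $V$. This run is independent of $V$. It polls agents at no more than $T$ different pools, and each pool gives at most $M+1$ models for her to test.

The true run agrees with the modified run until she next moves, at which point $V$ is discarded. So $V$ is used only on a list of at most $T(M+1)$ models that is independent of $V$. By Bernstein's inequality, each estimate fails with probability at most $2e^{-a^2b/3}$. A union bound over $i$, $j$ and the list, together with (6), finishes the proof. ∎

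On this event, for every $c\le1-a$,
$$\hat L_i\le c\varepsilon_i\ \Rightarrow\ \bar L_i\le(c+a)\varepsilon_i,\qquad \hat L_i>c\varepsilon_i\ \Rightarrow\ \bar L_i>(c-a)\varepsilon_i.\tag{7}$$

**Lemma 4 (Stopping implies stability).** *If the tests are accurate and all agents pass at $S$, then $S$ is $(1+\eta)$-stable.*

*Proof.* By (7), $\bar L_i(f_S)\le(1-2a)\varepsilon_i$. So $\mathrm{err}_i(S)\le\varepsilon_i$ by (5).

Let $Q_j$ be the suffix of $S_i$ of length $j$, and write $f^{(j)}=f_{S-Q_j}$. Fix $1\le j\le|S_i|$, and let $j'\ge j$ be the smallest length for which $Q_{j'}$ is eligible. It exists because the whole list is eligible. By (7), $\bar L_i(f^{(j')})>(1-13a)\varepsilon_i$.

Suppose $j'>j$. Then $Q_{j'-1}$ is not heavy, so Lemma 2(i) gives $\|f^{(j)}-f^{(j'-1)}\|\le\Delta$. The same lemma, applied to a single sample, gives $\|f^{(j'-1)}-f^{(j')}\|\le\Delta$. So whether or not $j'=j$, (3) and (5) give
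$$\mathrm{err}_i(S-Q_j)\ge\bar L_i(f^{(j)})>e^{-2a}(1-13a)\varepsilon_i\ge(1-15a)\varepsilon_i\ge\frac{\varepsilon_i}{1+\eta}.\qquad∎$$

Now view each agent's training samples as an infinite i.i.d. stream, from which every append takes the next unused samples. A *schedule* is a fixed, executable sequence of $T$ instructions. Each instruction is either "agent $i$ appends a batch" or "agent $i$ withdraws her last $j$ samples". There are at most $(k(M+1))^T$ schedules.

A schedule and the streams determine pools $S^0,\dots,S^T$. Let $\mathcal E$ be the event that both of the following hold:

- whenever step $t$ is an append by agent $i$, we have $\bar L_i(f_{S^{t-1}})\ge(1-4a)\varepsilon_i$;
- whenever step $t$ is a withdrawal by agent $i$, the withdrawn suffix $Q^t$ is eligible and $\bar L_i(f_{S^t})\le(1-11a)\varepsilon_i$.

**Lemma 5 (Long runs are unlikely).** *For every schedule, $\Pr[\mathcal E]\le e^{-a^2bT/4}$.*

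*Proof.* Let $w_t$ be the number of samples moved at step $t$, multiplied by the mover's target $\varepsilon_i$. An append has $b\le w_t\le2b$. Let $W$ be the sum of $w_t$ over appends, and let $T_h$ count the withdrawals that are neither long nor whole. Both depend only on the schedule.

There are at most $W/b$ appends and at most $W/b$ long withdrawals. There are no more whole withdrawals than appends. Hence
$$T\le3W/b+T_h.\tag{8}$$
Define
$$X=\sum_{\text{appends }t}\big(F(S^t)-F(S^{t-1})\big),\qquad Y=\sum_{\text{withdrawals }t}L_{Q^t}(f_{S^t})+L_{S^T}(h^*).$$
Telescoping $F$, and using Lemma 2(ii) and $F(S^T)\le\nu\Gamma+L_{S^T}(h^*)$, we get
$$X\le\nu\Gamma+Y.\tag{9}$$
Below we use $\mathbb E[e^{uZ}]\le\exp((e^u-1)\mathbb E[Z])$, valid for $Z\in[0,1]$ and all real $u$.

*Forward in time.* The batch appended at step $t$ is independent of $S^0,\dots,S^{t-1}$. Condition on these pools, and suppose the requirement of $\mathcal E$ at step $t$ holds. Lemma 2(ii) and the bound $1-\exp(-ae^{-a})\ge a(1-2a)$ give
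$$\mathbb E\big[e^{-a(F(S^t)-F(S^{t-1}))}\big]\le e^{-2a\nu}+e^{-a(1-2a)(1-4a)w_t}\le2e^{-a(1-6a)w_t}\le e^{-a(1-7a)w_t}.$$
Here we used $2\nu\ge w_t$ and $a^2w_t\ge1$. Drop the requirements on withdrawals and integrate out the appends from last to first. This yields
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-aX}\big]\le e^{-a(1-7a)W}.\tag{10}$$

*Backward in time.* Withdrawn samples never return. Since the schedule is fixed, $Q^t$ is therefore an i.i.d. sample independent of $S^t,\dots,S^T$. Condition on these pools, and suppose $\bar L_i(f_{S^t})\le(1-11a)\varepsilon_i$. With $Z_t=L_{Q^t}(f_{S^t})$ and $e^a-1\le a(1+a)$, we get
$$\mathbb E[e^{aZ_t}]\le e^{a(1-10a)w_t}.$$
If the withdrawal is neither long nor whole, then $w_t\le b$, and $\mathcal E$ requires $Z_t\ge\nu$. In that case we use instead
$$\mathbb E\big[\mathbf 1\{Z_t\ge\nu\}e^{aZ_t}\big]\le e^{-(1-a)\nu}\,\mathbb E[e^{Z_t}]\le e^{-2.9b+(e-1)b}\le e^{-b}.$$
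Drop the requirements on appends and integrate out the withdrawals from first to last. This is valid because all factors for steps after $t$ are functions of $S^t,\dots,S^T$.

Finally, integrate out $S^T$. By (4), $\mathbb E[e^{aL_{S^T}(h^*)}]\le\exp\big(a(1-10a)\sum_i\varepsilon_i|S^T_i|\big)$. Every appended sample is either withdrawn or belongs to $S^T$, so the weights sum to $W$. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{aY}\big]\le e^{a(1-10a)W-bT_h}.\tag{11}$$

*Combining the two.* By (9), the Cauchy–Schwarz inequality, (10), (11) and (8),
$$\Pr[\mathcal E]\le e^{a\nu\Gamma/2}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{a(Y-X)/2}\big]\le\exp\Big(\frac{a\nu\Gamma-3a^2W-bT_h}2\Big)\le\exp\Big(\frac{a\nu\Gamma-a^2bT}2\Big).$$
The lemma follows because $a\nu\Gamma=3ab\Gamma\le a^2bT/2$. ∎

By Lemma 5 and (6), with probability at least $1-\delta/2$ the event $\mathcal E$ fails for every schedule. If the tests are accurate and the run makes $T$ moves, then by (7) the event $\mathcal E$ holds for the schedule that the run followed.

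So with probability at least $1-\delta$, the run stops after fewer than $T$ moves, and its pool is stable by Lemma 4. It draws at most $T$ training batches and $k+T$ test sets, each of size at most $\lceil b/\varepsilon_{\min}\rceil$. Since $T=O(d\ln^2(e/\varepsilon)/\eta^5)$, Theorem 4 follows. ∎

## 5 A Sharp Computational Threshold

The slack in our equilibria comes from the factor $\kappa$ in Definition 4. For exponential weights, this factor marks the exact boundary of tractability.

**Theorem 5.** *Fix $\beta>1$ and a rational $\lambda>0$ or $\lambda=\infty$. Consider realizable instances under exponential weights with rate $\lambda$.*

*(a) If $\beta>\kappa(\lambda)$, a pure $\beta$-stable equilibrium can be found in randomized time $\mathrm{poly}(k,\ln|\mathcal H|,1/\varepsilon_{\min})$, given samplers for the distributions and for the learner's predictions.*

*(b) If $\beta<\kappa(\lambda)$, finding a $\beta$-stable equilibrium is PPAD-hard. This holds even if fractional allocations are allowed, an equilibrium is guaranteed to exist, all targets equal the same constant, and $\mathcal H$ is a product of $k$ classes of constant size, so that the samplers are efficient.*

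The proof is in Appendix C. Part (a) simulates selfish moves. For part (b), we give each agent two competing families of hypotheses. In one family, different hypotheses err on different points. In the other, they err mostly on the same points.

The agent's own samples penalize the two families at almost the same rate, although their errors differ by a factor close to $\kappa(\lambda)$. A very small overlap with a neighbor's distribution then decides which family dominates, and hence whether the agent must contribute. The overlap barely changes the neighbor's error. This restores one-directional influence, from which we build logic gates.

## 6 Conclusion

With a stable learning rule, agents who look only at their own errors reach an approximately stable collaboration at the cooperative sample rate, up to logarithmic factors. With a random consistent hypothesis, even a constant approximation is PPAD-hard.

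Our guarantees have limits. Agents supply genuine samples and respond myopically. A stable pool constrains the samples that remain in it, while test samples and withdrawn samples are controlled only through the total bound. The learner for general Littlestone classes need not be computationally efficient. We leave open whether the allocations of Definition 1, rather than stable pools, can be learned at the same rate, and when stability can be combined with envy-freeness.

## A Proof of Lemma 1

Alon et al. (2021) prove that a class of Littlestone dimension $d$ can be learned online with expected regret at most $c\sqrt{dn}$ over $n$ rounds, for an absolute constant $c$. Suppose that each $x_t$ is chosen from the past and that $\sigma_t$ is a fresh uniform sign. Against the labels $(1+\sigma_t)/2$, every online learner makes $n/2$ mistakes in expectation. The regret bound therefore gives
$$\mathbb E\sup_{f\in K}\sum_{t\le n}\sigma_tf(x_t)=\mathbb E\sup_{h\in\mathcal H}\sum_{t\le n}\sigma_th(x_t)\le c\sqrt{dn}.\tag{12}$$

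A *midpoint tree* is a finite full binary tree labeled by elements of $K$, in which every internal node is the average of its children. A node is *wide* if its children are at distance more than $\Delta$. Walk from the root to a leaf $f_\infty$ using fair coins, and let $J$ be the number of wide nodes visited.

At the $t$-th wide node, choose a point $x_t$ where the two children differ by more than $\Delta$. Let $\sigma_t=1$ if the walk takes the child with the larger value at $x_t$, and $\sigma_t=-1$ otherwise. For $t>J$, use an arbitrary point and a fresh sign. The labels along the walk form a martingale, so
$$\mathbb E[\sigma_tf_\infty(x_t)]\ge\frac\Delta2\Pr[J\ge t].$$
Summing over $t\le n$ and using (12) gives $\frac\Delta2\,n\Pr[J\ge n]\le c\sqrt{dn}$. So $\Pr[J\ge n]\le1/2$ for $n=\lceil16c^2d/\Delta^2\rceil$. Applying this to subtrees gives $\Pr[J\ge jn]\le2^{-j}$, and hence $\mathbb E[J]\le\Gamma:=2n$.

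Let $R_0(f)=\Gamma-\sup\mathbb E[J]$, where the supremum is over midpoint trees with root $f$. Then $R_0\in[0,\Gamma]$. If $\|f-g\|>\Delta$, joining trees for $f$ and $g$ under a new root creates a wide node. So $R_0$ satisfies the required inequality.

Let $R$ be the lower semicontinuous envelope of $R_0$ on the metrizable space $K$. Given $\|f-g\|>\Delta$, take $f_j\to f$ and $g_j\to g$ with $R_0(f_j)\to R(f)$ and $R_0(g_j)\to R(g)$. Some coordinate of $f-g$ exceeds $\Delta$ in absolute value, so $\|f_j-g_j\|>\Delta$ for large $j$. The inequality passes to the limit. ∎

**Finite classes.** One may instead take
$$R(f)=\frac2{\Delta^2}\min\big\{\mathrm{KL}(\rho\,\|\,\mathrm{unif}):\ \mathbb E_{h\sim\rho}[h]=f\big\}.$$
The required inequality follows from Pinsker's inequality, with $\Gamma=2\ln|\mathcal H|/\Delta^2$. The learner is then a convex program over the simplex, and $\log_2|\mathcal H|$ replaces $d$ in our bounds.

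## B Proof of Theorem 3

Take a Littlestone tree of depth $kg+1$ with root $x_0$, and follow the edge labeled $0$. We extend this path by $g$ edges for each agent in turn.

Suppose $\mathcal D_1,\dots,\mathcal D_{i-1}$ have been defined. For each $0\le j<r$, train the learner on $r$ samples from every earlier agent and $j$ copies of $(x_0,0)$. Averaging over the training samples gives a fixed randomized classifier $c_j$.

Extend the path by $g$ uniformly random edges. On each new labeled point, the mistake probability of $c_j$ has conditional mean $1/2$. By the Azuma–Hoeffding inequality, its average over the $g$ points is at most $1/4$ with probability at most $e^{-g/8}\le1/(2r)$. So some extension makes this average exceed $1/4$ for all $j<r$. Fix that extension. Let $\mathcal D_i$ put mass $16\varepsilon$ uniformly on its $g$ labeled points, and the remaining mass on $(x_0,0)$.

Suppose the earlier agents contribute $r$ samples each, agent $i$ contributes $j<r$, and the later agents contribute none. With probability at least $1-16\varepsilon j>1/2$, all of agent $i$'s samples equal $(x_0,0)$. Her expected error therefore exceeds $\frac12\cdot16\varepsilon\cdot\frac14>\varepsilon$.

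So agents $1,\dots,k$ can make $r$ up moves each, in that order. The instance is realizable because all its examples lie on one path of the tree. ∎

## C Proof of Theorem 5

### C.1 Part (a)

Choose constants $c<1$ and $\beta'$ with $\kappa(\lambda)<\beta'<c\beta$, and put $\varepsilon_i'=c\varepsilon_i$. Then
$$\varepsilon_i/\beta<\varepsilon_i'/\beta'<\varepsilon_i'<\varepsilon_i,$$
with gaps of order $\varepsilon_i$. At the current allocation $m$, estimate $\bar e_i(n,m_{-i})$ for all $i$ and $n\le m_i$ by simulation, to within a third of the smallest gap.

These estimates either certify that $m$ is $\beta$-stable for the targets $\varepsilon_i$, or exhibit a $\beta'$-selfish move for the targets $\varepsilon'_i$. In the second case we make that move. Starting from $\mathbf 0$, Theorem 1(b) bounds the number of moves by $O(\ln|\mathcal H|/\varepsilon_{\min})$. ∎

### C.2 Part (b)

We reduce from Pure-Circuit. An instance consists of nodes and gates. Each gate involves distinct nodes, and each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that the following hold.

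- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete even when each node has at most two out-neighbors, where the out-neighbors of a node are the outputs of the gates it feeds (Deligkas et al., 2022, Corollary 2.3).

**Constants.** Let $\psi(p)=-\ln(1-(1-e^{-\lambda})p)$. The ratio $\psi(p)/p$ tends to $1-e^{-\lambda}$ as $p\to0$, and to $\lambda$ as $p\to1$. Since $\beta<\kappa(\lambda)$, there are rationals $p_A,p_C\in(0,1)$ with $\psi(p_C)/p_C>\beta\,\psi(p_A)/p_A$. For masses $q_A,q_C\in(0,1/3)$ and $\sigma>0$, write
$$\alpha_A=q_Ap_A,\quad\alpha_C=q_Cp_C,\quad r_A=q_A\psi(p_A),\quad r_C=q_C\psi(p_C),\quad r_Z=\sigma\psi(1/2).$$
We choose rational $q_A,q_C,\sigma,\varepsilon$ such that
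$$\alpha_A>\varepsilon,\qquad\alpha_C+2\sigma<\varepsilon/\beta,\qquad2\sigma<\varepsilon-\varepsilon/\beta,\tag{13}$$
$$r_Z<r_C/100,\qquad0<r_A-r_C<r_Z/100.\tag{14}$$
To do so, first take real $q_A,q_C$ with $r_A=r_C$, which gives $\alpha_A>\beta\alpha_C$. Next choose $\varepsilon\in(\beta\alpha_C,\alpha_A)$, and then a small $\sigma$. Finally perturb $q_A$ and $q_C$.

Let $n$ be a large integer constant. All $o(1)$ terms below refer to $n\to\infty$ and are uniform over circuits and allocations.

**The instance.** All true labels are $0$, and all targets equal $\varepsilon$. Each node $w$ has an agent and three regions $A_w,C_w,Z_w$ of $n^3$ points each. Agent $w$ puts mass $q_A$ uniformly on $A_w$, mass $q_C$ uniformly on $C_w$, and mass $\sigma$ uniformly on $Z_v$ for each out-neighbor $v$. Her remaining mass lies on a point that every hypothesis labels $0$.

Outputs of NOT and NOR gates are called *inverting* and have threshold $t_w=1/2$. The two outputs of a PURIFY gate are called *direct* and have thresholds $1/3$ and $2/3$.

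On the regions of $w$ we define a prior that mixes three types of labeling.

- Type $0$ labels every point $0$.
- Type $A$ labels the points of $A_w$ by independent $\mathrm{Ber}(p_A)$ variables, and labels $C_w$ by $0$.
- Type $C$ labels the points of $C_w$ by independent $\mathrm{Ber}(p_C)$ variables, and labels $A_w$ by $0$.

The *sensing* type is $A$ if $w$ is inverting and $C$ if $w$ is direct. It labels $Z_w$ by fair coins and has unnormalized weight $1$. The other of these two types labels $Z_w$ by $0$ and has weight $e^{-r_Zt_wn}$. Type $0$ has weight $e^{-r_Cn}$. Round these weights to powers of $2$.

The prior is now rational. By duplicating labelings, and distinguishing the copies on points of zero mass, we turn it into the uniform distribution on a class $\mathcal H_w$ of constant size. Let $\mathcal H=\prod_w\mathcal H_w$. Exponential weights acts independently on the factors.

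**The posterior.** Let $W_0,W_A,W_C$ be the unnormalized weights of the three types at $w$ after training, and let $\pi_0,\pi_A,\pi_C$ be their normalizations. The weight $W_0$ never changes, and the other two never increase. A sample at a new point of $A_w$ multiplies $W_A$ by $e^{-\psi(p_A)}$, and the analogous statements hold for $C_w$ and $Z_w$.

Suppose $\theta_w=2n$. With probability $1-o(1)$, her samples in $A_w\cup C_w$ are distinct, and $W_A,W_C\le e^{-(2r_C-o(1))n}$. Then $\pi_0=1-o(1)$, whatever the other agents do. Hence
$$\bar e_w(2n,\theta_{-w})\le2\sigma+o(1)<\varepsilon/\beta.\tag{15}$$
Every $\beta$-stable equilibrium therefore lies in $[0,2n]^k$, and we restrict attention to this box.

With probability $1-o(1)$, no point in the regions of $w$ is sampled twice. The sampled points make up an $o(1)$ fraction of each region. Thus
$$\bar e_w(\theta)=\mathbb E[\alpha_A\pi_A+\alpha_C\pi_C]+\zeta_w(\theta)+o(1),\qquad0\le\zeta_w(\theta)\le2\sigma,\tag{16}$$
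where $\zeta_w$ is her error on the regions $Z_v$.

Put $x_w=\theta_w/n$, and let $y_w\le4$ be the sum of $x_u$ over the inputs $u$ of the gate that outputs $w$. Define $g_w=t_w-y_w$ if $w$ is inverting, and $g_w=y_w-t_w$ if $w$ is direct. By the law of large numbers, with probability $1-o(1)$,
$$\frac1n\ln\frac{W_A}{W_C}=r_Zg_w-(r_A-r_C)x_w+o(1),\qquad\frac1n\ln\frac{W_A}{W_0}\ge r_C-r_Ax_w-4r_Z-o(1).\tag{17}$$

**Every equilibrium solves the circuit.** Let $\theta$ be a $\beta$-stable equilibrium.

Suppose $g_w\le-1/6$. If agent $w$ contributed nothing, (17) would give $\pi_A=o(1)$. Her expected error would then be at most $\alpha_C+2\sigma+o(1)<\varepsilon/\beta$. Stability therefore forces $x_w=0$.

Suppose $g_w\ge1/6$. If $x_w\le0.9$, then by (14) both expressions in (17) are bounded below by positive constants. So $\pi_A=1-o(1)$ and $\bar e_w(\theta)\ge\alpha_A-o(1)>\varepsilon$. Feasibility therefore forces $x_w>0.9$.

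Assign $0$ to $w$ if $x_w=0$, assign $1$ if $x_w>0.9$, and assign $\bot$ otherwise. We check the gates.

- For NOT and NOR, all-zero inputs give $g_w=1/2$, and an input equal to $1$ gives $g_w<-0.4$.
- For PURIFY, input $0$ gives $g_w\le-1/3$ at both outputs, and input $1$ gives $g_w>1/6$ at both. Any $y_w$ is at distance at least $1/6$ from one of $1/3$ and $2/3$, so at least one output is in $\{0,1\}$.

All gates are satisfied.

**An equilibrium exists.** The functions $\bar e_w$ are continuous. Apply Brouwer's theorem to the map that sends each $\theta_w$ to $\theta_w+\bar e_w(\theta)-\varepsilon$, truncated to $[0,2n]$. By (15), a fixed point $\theta$ has $\theta_w<2n$ for all $w$. So $\bar e_w(\theta)\le\varepsilon$, with equality whenever $\theta_w>0$.

It remains to rule out a deviation to $\theta'_w<\theta_w$. Couple the two samples so that the one under $\theta_w$ extends the one under $\theta_w'$. With $\rho=W_A/(W_A+W_C)$, we have
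$$\alpha_A\pi_A+\alpha_C\pi_C=(1-\pi_0)\big(\alpha_C+(\alpha_A-\alpha_C)\rho\big).$$
The extra samples never increase $1-\pi_0$. We claim that, with probability $1-o(1)$, they increase $\rho$ by at most $o(1)$.

If $\theta_w-\theta_w'\ge n^{1/4}$, the claim follows from $r_A>r_C$ and the law of large numbers. Otherwise, the extra samples change $\ln(W_A/W_C)$ by $O(n^{1/4})$. It then suffices to show that $|\ln(W_A/W_C)|\ge n^{1/3}$ with probability $1-o(1)$. There are two cases.

- If $y_w\le1/6$, then $|g_w|\ge1/6$, and the bound follows from (14) and (17).
- If $y_w>1/6$, some input agent draws $\Omega(n)$ samples. The number of these that fall in $Z_w$ is independent of the other agents' samples, and takes any given value with probability $O(n^{-1/2})$. Each such sample shifts $\ln(W_A/W_C)$ by the same nonzero constant. So the bound fails with probability $O(n^{-1/6})+o(1)$.

This proves the claim. By (16) and (13),
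$$\bar e_w(\theta'_w,\theta_{-w})\ge\varepsilon-2\sigma-o(1)>\varepsilon/\beta .$$
Hence $\theta$ is a $\beta$-stable equilibrium, even against fractional deviations. The constant $n$ depends only on $\lambda$ and $\beta$, so the reduction runs in polynomial time. ∎
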